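# Modified policy iteration algorithms need linearly many exact evaluations to be strongly polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified policy iteration, which never evaluates a policy exactly, is known not to be strongly polynomial. This note asks how many exact evaluations are needed to repair it. For every fixed discount factor and every optimistic evaluation rule other than value iteration, the number grows at least linearly with the number of states. This holds even if the problem is deterministic and the exact evaluations are placed adaptively. For general problems with $n$ states and $m$ state–action pairs, the worst-case number needed to reach an optimal policy is exactly $m-n$. These bounds yield a necessary and sufficient condition for generalized optimistic policy iteration to be strongly polynomial.

*Keywords:* Markov decision process; Modified policy iteration; Policy evaluation; Strongly polynomial; Lower bound

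## 1. Introduction

Value iteration (VI) and Howard's [10] policy iteration (PI) solve a discounted Markov decision process (MDP) by repeatedly selecting a greedy policy. PI evaluates that policy exactly, while VI applies its one-step operator once. Between them lie modified policy iteration (MPI) [14], λ-policy iteration (λPI) [2, Section 2.3.1], and optimistic policy iteration [16]. For a fixed discount factor, Ye [17] proved that PI is strongly polynomial, meaning that its number of arithmetic operations is polynomially bounded in the number $m$ of state–action pairs. His bound was sharpened by Hansen, Miltersen, and Zwick [9] and by Scherrer [15]. Feinberg and Huang [5] showed that VI is not strongly polynomial.

Feinberg, Huang, and Scherrer [6] placed all these methods in one family, generalized optimistic policy iteration (G-OPI). Using a deterministic MDP with three states, they proved that a member of this family is not strongly polynomial if *none* of its evaluations is exact. Their example, however, is solved as soon as *one* evaluation is exact. This suggests the following question. If an algorithm may perform any number of inexact iterations that is bounded in terms of $m$, how many exact evaluations does it need?

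In this note, we show that every inexact evaluation rule in the G-OPI family, except that of VI, needs $\Omega(n)$ exact evaluations on deterministic MDPs with $n$ states (Theorem 1). The exception cannot be removed, because VI needs only one (Proposition 4). Thus replacing one evaluation sweep per iteration by two raises the required number of exact evaluations from one to at least $\lfloor (n-1)/2\rfloor$. For general MDPs the worst-case number is $m-n$ for all rules (Theorem 2). As a consequence, we determine which G-OPI algorithms are strongly polynomial (Corollary 3).

The exponential lower bounds for PI of Fearnley [4] and, for deterministic MDPs, of Zhong and Ye [18] concern undiscounted criteria or discount factors tending to one. Here the discount factor is any fixed number. From Friedmann [7] and Fearnley [4] we take the idea of keeping a good cycle open by offering actions that look better. In our construction, those actions are made attractive by the error of the inexact evaluation itself.

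The upper bound in Theorem 2 uses the action-elimination argument of [9,15,17]. When the inexact iterations are VI steps, it is essentially the bound of Efroni et al. [3] for multiple-step greedy PI. Graur, Sidford, and Tu [8] also combine exact evaluations with approximate solutions, in algorithms outside the G-OPI family. Deterministic MDPs can be solved in strongly polynomial time by other methods; see e.g. Post and Ye [12]. Finally, Proposition 4 adapts an argument of Madani [11] for average rewards. We claim no novelty for it and include it to show that the hypothesis of Theorem 1 is sharp.

## 2. Optimistic policy iteration with exact evaluations

Section 2.1 fixes the notation. Section 2.2 recalls the algorithm and states the results, whose proofs are given in Section 3.

### 2.1. Discounted-reward criterion

An MDP has a set $\mathbb X$ of $n$ states, finite nonempty action sets $A(x)$, transition probabilities $p(y|x,a)$, and rewards $r(x,a)$. We write $m=\sum_x|A(x)|$. The MDP is *deterministic* if all its transition probabilities are 0 or 1. The discount factor $\beta\in(0,1)$ is fixed throughout.

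A *policy* $\phi$ selects an action $\phi(x)\in A(x)$ at each state. For $v:\mathbb X\to\mathbb R$, let

$$T_\phi v(x)=r(x,\phi(x))+\beta\sum_y p(y|x,\phi(x))v(y),\qquad Tv(x)=\max_\phi T_\phi v(x).$$

The expected total discounted reward $v^\phi$ is the fixed point of $T_\phi$, the optimal value $v^*$ is the fixed point of $T$, and $\phi$ is *optimal* if $v^\phi=v^*$; see [13, Ch. 6]. We set $T_\phi^\infty v=v^\phi$. Inequalities between functions, including strict ones, hold at every state, and $\|\cdot\|$ is the maximum norm.

### 2.2. The algorithm

**Algorithm 1** (*G-OPI* [6]). Let $N_1,N_2,\dots$ be random variables with values in $\bar{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$. Starting from a function $V_0$, iteration $j=1,2,\dots$ selects any policy $\phi^j$ with

$$T_{\phi^j}V_{j-1}=TV_{j-1}. \tag{1}$$

It stops and returns $\phi^j$, which is then optimal, if $TV_{j-1}=V_{j-1}$. Otherwise it computes

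$$V_j=E\big[T_{\phi^j}^{N_j}V_{j-1}\big]. \tag{2}$$

VI has $N_j=1$, MPI has nonrandom finite $N_j$, and λPI has geometrically distributed $N_j$. Call iteration $j$ *exact* if $P\{N_j=\infty\}=1$, so that $V_j=v^{\phi^j}$. Let $t_k$ be the index of the $k$th exact iteration, with $t_k=\infty$ if there is none. PI has $t_k=k$, and the theorem of [6] concerns the case $t_1=\infty$.

A *run* is an infinite sequence satisfying (1) and (2), with the stopping test ignored. For an $\bar{\mathbb N}$-valued random variable $N$, an *$N$-run* is a run in which each iteration either is exact or uses the distribution of $N$. A statement about all $N$-runs therefore covers every tie-breaking rule and every rule for deciding when to evaluate exactly, including rules that depend on the data.

**Theorem 1.** *Suppose that $P\{N<\infty\}>0$ and $P\{N=1\}<1$. There is a positive integer $L$, depending only on $\beta$ and the distribution of $N$, with the following property. For all positive integers $k$ and $J$, there is a deterministic MDP with $n=Lk+1$ and $m\le n^2$ such that, in every $N$-run from $V_0=0$,*

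$$\phi^j\ \text{ is not optimal for any }\ j\le\min\{t_k,J\}. \tag{3}$$

*If $N$ is a constant, then $L$ may be any positive integer that does not divide $N-1$.*

Since $J$ is arbitrary, no number of inexact iterations that is bounded in terms of the size of the MDP can replace the $k$ exact ones. As in [6], the rewards require more digits as $J$ grows.

The next theorem concerns general MDPs. Let $\ell$ be the smallest positive integer with $\beta^\ell<1-\beta$.

**Theorem 2.** *Let the distributions of $N_1,N_2,\dots$ be given, and let $m>n\ge2$.*

*(a) Consider any run on an MDP with $n$ states and $m$ state–action pairs. If $s_1<\dots<s_{m-n}$ are exact iterations with $s_{i+1}-s_i\ge\ell$, then $\phi^j$ is optimal for all $j\ge s_{m-n}+\ell$. In particular, Algorithm 1 stops by iteration $t_{(m-n)\ell+1}+1$ if this index is finite.*

*(b) For every $J$, there is an MDP with $n$ states and $m$ state–action pairs such that, in every run from $V_0=0$, no $\phi^j$ with $j\le\min\{t_{m-n},J\}$ is optimal.*

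For the corollary, assume that the distributions of the $N_j$ are prescribed in advance, and that (2) can be computed with polynomially many arithmetic operations in $m$, uniformly in $j$.

**Corollary 3.** *G-OPI is strongly polynomial if and only if $t_k$ is bounded by a polynomial in $k$. If all inexact iterations use one distribution, and it is not that of VI, then the same condition is necessary and sufficient for strong polynomiality on deterministic MDPs.*

The distribution of VI has to be excluded in Theorem 1 and in the second part of Corollary 3.

**Proposition 4.** *Consider a run on a deterministic MDP. If iteration $s$ is exact and is immediately preceded by $n^2-1$ VI steps, then $V_{s+n-1}=v^*$.*

For example, let $t_k=2^k$. If the remaining iterations are VI steps, the algorithm stops within $4n^2+n$ iterations on every deterministic MDP. If they are MPI steps with $N=2$, then for every odd $n\ge3$ it needs more than $2^{(n-1)/2}$ iterations on some deterministic MDP.

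For deterministic MDPs, a gap remains between the linear lower bound of Theorem 1 and the upper bound $m-n$, which can be quadratic in $n$. A quadratic version of Theorem 1 would apply in particular to PI with a fixed discount factor, and would thus answer a question raised by Asadi, Chatterjee, and de Raaij [1].

## 3. Proofs

It is convenient to work with errors instead of values. A *cost problem* is an MDP in which costs $c(x,a)\ge0$ are minimized and every state has an action of cost zero. Let

$$S_\phi U(x)=c(x,\phi(x))+\beta\sum_y p(y|x,\phi(x))U(y),\qquad SU(x)=\min_\phi S_\phi U(x),$$

and let $u^\phi=S_\phi^\infty U$ be the fixed point of $S_\phi$. Then $S0=0$, and a policy is optimal if and only if all its actions have cost zero. Runs are defined by (1) and (2), with $S$ and $U_j$ in place of $T$ and $V_j$.

Suppose that rewards and costs are related through a function $u$ by

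$$r(x,a)+c(x,a)=u(x)-\beta\sum_y p(y|x,a)u(y). \tag{4}$$

Then $T_\phi(u-U)=u-S_\phi U$. Hence the substitution $V_j=u-U_j$ identifies the runs of the two problems, and they have the same optimal policies. Taking $u=v^*$ turns any MDP into a cost problem. Conversely, taking $u=U_0$ turns a cost problem with initial function $U_0$ into an MDP with $V_0=0$. It therefore suffices to consider cost problems with arbitrary initial functions.

We shall use the following standard monotonicity property.

**Lemma 5.** *If $SU_s\le U_s$, which is the case when iteration $s$ is exact, then*

$$0\le u^{\phi^j}\le U_j\le SU_{j-1}\le U_{j-1}\qquad\text{for all } j>s.$$

**Proof.** Suppose that $SU_{j-1}\le U_{j-1}$, and let $\phi=\phi^j$. Since $S_\phi U_{j-1}=SU_{j-1}$, the functions $S_\phi^hU_{j-1}$ decrease to $u^\phi$ as $h\to\infty$. Averaging over $h=N_j$ gives the inequalities for $j$. Because $S_\phi$ is affine,

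$$SU_j\le S_\phi U_j=E\big[S_\phi^{N_j+1}U_{j-1}\big]\le U_j,$$

and the argument can be repeated. For an exact iteration $s$, we have $SU_s\le S_{\phi^s}U_s=U_s$. □

To prove Theorem 1, fix $N$ and $J$. Given a run on a deterministic cost problem, define

$$W_j(y)=\beta E\big[S_{\phi^j}^{N_j-1}U_{j-1}(y)\big],$$

where $\infty-1=\infty$. If the action $\phi^j(x)$ leads to $y$, then

$$U_j(x)=c(x,\phi^j(x))+W_j(y). \tag{5}$$

Thus a move to $y$ is selected on the basis of $U_{j-1}(y)$, but the value it delivers is $W_j(y)$. The construction exploits this difference.

A *decoy* is a deterministic cost problem $G$ with a nonempty set $B$ of states and a function $w>0$ satisfying $Sw<w$, such that the following holds. For every $N$-run from $U_0=w$, write $\mu_j=\min_{y\in B}U_j(y)$. There is an index $\tau\in\bar{\mathbb N}$ with $\tau\ge t_1$ such that, whenever $1\le j\le\min\{\tau,J\}$ and $y\in B$ satisfies $U_{j-1}(y)=\mu_{j-1}$,

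- **(D1)** $W_j(y)>\mu_j$ if $j<\tau$;
- **(D2)** $W_j(y)=0$ and $U_j\equiv0$ if $j=\tau$.

By (D1), a state that moves to the best state of $B$ ends the iteration worse than the new best state of $B$. The next two examples provide a decoy for every $N$ in Theorem 1, with a number of states that does not depend on $J$. In both, $\theta$ is a fixed number with $1<\theta<1/\beta$.

**Example 1.** Suppose that $P\{1<N<\infty\}>0$. Let $G$ have the state set $B=\mathbb Z/L\mathbb Z$, with $L$ chosen below. The only action at $y$ leads to $y+1$ at cost zero. Take $\tau=t_1$. An exact iteration gives $U_j\equiv W_j\equiv0$, so (D2) holds. By (5), $W_j(y)=U_j(y-1)$. Hence (D1) says that, for $j<t_1$ and $j\le J$,

$$\text{if } y \text{ minimizes } U_{j-1}, \text{ then } y-1 \text{ does not minimize } U_j. \tag{6}$$

If $N$ is a constant, choose any $L$ that does not divide $N-1$. Set $w(0)=1$ and $w(y)=\theta$ for $y\ne0$, so that $Sw<w$. Since $U_j(y)=\beta^NU_{j-1}(y+N)$, each iteration moves the unique minimizer from $y$ to $y-N\ne y-1$. This proves (6).

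For a general $N$, consider the function

$$g(z)=\sum_{h=1}^\infty P\{N=h\}\beta^hz^{h-1},\qquad |z|=1.$$

Its imaginary part at $z=e^{\mathrm it}$ is the uniformly convergent series

$$\sum_{h=2}^\infty P\{N=h\}\beta^h\sin((h-1)t).$$

This series has a nonzero coefficient, so it does not vanish identically. Hence there are $\alpha>0$ and an arc of positive length on which $g$ is not real and $|\arg g|\ge\alpha$, where $\arg$ takes values in $(-\pi,\pi]$. The arc does not contain 1, because $g(1)$ is real. Choose a prime $L>2\pi/\alpha$ so large that the arc contains an $L$th root of unity $\omega$. Then $\omega$ is primitive, $g(\omega)\ne0$, and

$$|\arg g(\omega)|>2\pi/L. \tag{7}$$

Let $w(y)=1+\eta\operatorname{Re}\omega^y$, where $0<\eta<(1-\beta)/(1+\beta)$. Then $w>0$ and $Sw\le\beta(1+\eta)<1-\eta\le w$.

An inexact iteration acts linearly. It multiplies constant functions by $g(1)$, and the function $y\mapsto\omega^y$ by $\zeta=\omega g(\omega)\ne0$. Therefore

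$$U_j(y)=g(1)^j+\eta\operatorname{Re}(\zeta^j\omega^y),\qquad j<t_1.$$

For fixed $j$, the points $\zeta^j\omega^y$ are equally spaced on a circle centered at zero. So $y$ minimizes $U_j$ if and only if $|\arg(-\zeta^j\omega^y)|\le\pi/L$. If (6) failed, both $-\zeta^{j-1}\omega^y$ and $-\zeta^j\omega^{y-1}$ would have arguments in $[-\pi/L,\pi/L]$. The second number is $g(\omega)$ times the first, so this contradicts (7). □

**Example 2.** In the remaining case, $P\{N=\infty\}=\sigma$ and $P\{N=1\}=1-\sigma$ for some $\sigma\in(0,1)$. An inexact iteration then gives

$$U_j=(1-\sigma)SU_{j-1}+\sigma u^{\phi^j}.$$

Let $q=(1-\sigma)\beta$ and $0<\delta<\beta(\theta-1)q^J$. The decoy has $L=4$ states $x_0,x_1,y_0,y_1$, and $B=\{y_0,y_1\}$. For $i=0,1$, its actions are

$$x_i\to x_{1-i}\ \ (\text{cost }0),\qquad y_i\to x_i\ \ (\text{cost }0),\qquad y_i\to x_{1-i}\ \ (\text{cost }\delta).$$

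Set $w(x_0)=w(y_1)=1$ and $w(x_1)=w(y_0)=\theta$. Then $Sw\le\beta\theta<w$. Take $\tau=t_1+1$.

We claim that, for $j\le\min\{t_1,J\}$ and $i=(j-1)\bmod2$,

$$U_{j-1}(x_i)=U_{j-1}(y_{1-i})=q^{j-1},\quad U_{j-1}(x_{1-i})=\theta q^{j-1},\quad U_{j-1}(y_i)>q^{j-1}. \tag{8}$$

This holds for $j=1$. Given (8), the unique minimizer in $B$ is $y_{1-i}$. By the choice of $\delta$, the policy $\phi^j$ sends both $y_0$ and $y_1$ to $x_i$. Thus $u^{\phi^j}$ equals $\delta$ at $y_{1-i}$ and zero elsewhere.

If $j<t_1$, then

$$U_j(x_{1-i})=U_j(y_i)=q^j,\qquad U_j(x_i)=\theta q^j,\qquad U_j(y_{1-i})=q^j+\delta,$$

which is (8) for $j+1$. Moreover, $W_j(y_{1-i})=q^j+\sigma\beta\delta>q^j=\mu_j$. If $j=t_1$, then $U_j=u^{\phi^j}$ and $W_j(y_{1-i})=\beta\delta>0=\mu_j$. This proves (D1).

After iteration $t_1$, the function $U_{t_1}$ vanishes at $x_0$, at $x_1$, and at the minimizer $y_i$. The next greedy policy uses only actions of cost zero, and all actions lead to $x_0$ or $x_1$. Hence $U_\tau\equiv0$ and $W_\tau(y_i)=0$, whether or not iteration $\tau$ is exact. This proves (D2). □

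**Proof of Theorem 1.** Let $(G,B,w)$ be the decoy with $L$ states from Example 1 or 2. There are finitely many possibilities for the first $J$ iterations of an $N$-run from $w$. Hence there is $\kappa>0$ such that (D1) always holds in the stronger form $W_j(y)\ge\mu_j+\kappa$.

By induction on $k$, we construct a deterministic cost problem $M_k$ with $Lk+1$ states and an initial function $u_k>0$ such that $Su_k<u_k$ and (3) holds for every $N$-run from $u_k$. Let $M_0$ be a single state with a loop of cost zero, and let $u_0=1$. With the convention $t_0=0$, condition (3) is vacuous for $k=0$.

Given $M_k$ and $u_k$, choose $\varepsilon>0$ with

$$\varepsilon\|u_k\|<\beta\kappa. \tag{9}$$

Form $M_{k+1}$ from the disjoint union of $M_k$ and a new copy of $G$, and call the states and actions of $M_k$ *old*. Multiply all old costs by $\varepsilon$. For every old state $x$ and every $y\in B$, add an action, called an *exit*, that leads from $x$ to $y$ at cost $\varepsilon u_k(x)$. Set $u_{k+1}=w$ on $G$ and $u_{k+1}=\mu_0+\kappa$ at the old states, where $\mu_0=\min_Bw$.

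At an old state $x$, (9) gives

$$Su_{k+1}(x)\le\varepsilon u_k(x)+\beta\mu_0<\beta(\mu_0+\kappa)<u_{k+1}(x).$$

Together with $Sw<w$, this shows that $Su_{k+1}<u_{k+1}$.

Consider an $N$-run on $M_{k+1}$ from $u_{k+1}$. No action leaves $G$, so the restriction of this run to $G$ is an $N$-run from $w$. Let $\tau$ and $\mu_j$ refer to this restriction.

*Iterations $j\le\min\{\tau,J\}$.* We show by induction that

$$U_{j-1}(x)\ge\mu_{j-1}+\kappa\qquad\text{for every old state }x. \tag{10}$$

This holds for $j=1$. Given (10), compare the actions at an old state $x$ in the minimum defining $SU_{j-1}(x)$. Every old action has value at least $\beta(\mu_{j-1}+\kappa)$. An exit to a minimizer in $B$ has value $\varepsilon u_k(x)+\beta\mu_{j-1}$, which is strictly smaller by (9). Therefore $\phi^j(x)$ is an exit to some $y\in B$ with $U_{j-1}(y)=\mu_{j-1}$. Exits have positive cost, so $\phi^j$ is not optimal. By (5),

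$$U_j(x)=\varepsilon u_k(x)+W_j(y).$$

If $j<\tau$, the stronger form of (D1) yields (10) for $j+1$. If $j=\tau$, then (D2) yields

$$U_\tau=0\ \text{ on }G,\qquad U_\tau=\varepsilon u_k\ \text{ at the old states}. \tag{11}$$

*Iterations $\tau<j\le J$.* By (11), the iterates remain zero on $G$, so every exit at $x$ now has value $\varepsilon u_k(x)$. We claim that $U_{\tau+i}=\varepsilon\widetilde U_i$ at the old states, where $\widetilde U_0,\widetilde U_1,\dots$ is an $N$-run on $M_k$ from $u_k$.

For $i=0$ this is (11). Suppose that it holds up to $i$. Lemma 5, applied to $M_k$, gives $\widetilde U_i\le u_k$, and hence $S\widetilde U_i\le Su_k<u_k$. The best old action at $x$ therefore has value $\varepsilon S\widetilde U_i(x)<\varepsilon u_k(x)$, and no exit is selected. Thus $\phi^{\tau+i+1}$ restricts to a greedy policy of $M_k$ for $\widetilde U_i$, and the claim holds for $i+1$.

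Now let $\tau<j\le\min\{t_{k+1},J\}$. At most $k$ of the iterations $1,\dots,j-1$ are exact. Since $\tau\ge t_1$, fewer than $k$ of the iterations $\tau+1,\dots,j-1$ are exact. By the induction hypothesis, the policy selected at iteration $j-\tau$ of the run on $M_k$ uses an action of positive cost. Hence $\phi^j$ is not optimal.

This proves (3) for $k+1$. No two actions at a state have the same successor, so $m\le n^2$. Applying (4) with $u=u_k$ gives the required MDP. □

**Remark 1.** If $\beta$ is rational, the rewards can be taken rational. A sufficiently small perturbation of $w$ in Example 1 creates no new minimizers of $U_0,\dots,U_J$ along inexact iterations. It therefore preserves (6), as well as $Sw<w$. The numbers $\theta,\delta,\kappa,\varepsilon$ can all be chosen rational.

**Remark 2.** The proof also applies to a prescribed sequence of distributions, provided that one cycle with one initial function satisfies (6) for all of them. Indeed, only finitely many distributions occur in the first $J$ iterations. This covers MPI with arbitrary even $N_j$, where $L=2$, and MPI with $2\le N_j\le H$, where $L=H$. It also covers λPI with $\lambda_j\in[\lambda_0,1)$ and $\lambda_0>0$. In that case $g(z)=(1-\lambda_j)\beta/(1-\lambda_j\beta z)$, so $\arg g(e^{\mathrm it})\ge\arctan(\lambda_0\beta/2)$ for all $t\in[\pi/3,\pi/2]$.

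**Proof of Theorem 2.** (a) Let $\Delta(\phi)=\max_xc(x,\phi(x))$. Then

$$\Delta(\phi)\le\|u^\phi\|\le\frac{\Delta(\phi)}{1-\beta}.$$

Suppose that iteration $s$ is exact and $j\ge s+\ell$. By Lemma 5 and the inequality $\|SU\|\le\beta\|U\|$,

$$\Delta(\phi^j)\le\|U_j\|\le\beta^{j-s}\|u^{\phi^s}\|\le\frac{\beta^\ell}{1-\beta}\,\Delta(\phi^s),$$

where $\beta^\ell/(1-\beta)<1$. If some $\phi^j$ with $j\ge s_{m-n}+\ell$ were not optimal, we would have

$$\Delta(\phi^{s_1})>\dots>\Delta(\phi^{s_{m-n}})>\Delta(\phi^j)>0.$$

This is impossible, because at most $m-n$ actions have positive cost.

For the last assertion, take $s_i=t_{(i-1)\ell+1}$ and $j=t_{(m-n)\ell+1}$. Then $\phi^j$ is optimal and is evaluated exactly, so the stopping test succeeds at iteration $j+1$.

(b) Let $d=m-n$. Choose $\rho\in(0,1)$ such that $E[(\beta/2)^{N_j}]\ge\rho$ for every inexact $j\le J$, and choose $0<\varepsilon<\beta\rho^J/(2d)$. Define

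$$p_a=\frac12+\frac a{2d}\quad(0\le a\le d),\qquad z_a=\varepsilon^{a+1}\quad(0\le a<d),\qquad z_d=0.$$

States $2,\dots,n$ each have a single loop of cost zero. State 1 has actions $a=0,\dots,d$. Action $a$ costs $(1-\beta p_a)z_a$, stays at state 1 with probability $p_a$, and otherwise leads to state 2. There are $n+d=m$ state–action pairs, and only action $d$ is optimal at state 1. Let $U_0(1)=1$, and let $U_0=0$ at the other states, where the iterates then remain zero.

We claim that, if $j\le J$ and exactly $a<d$ exact iterations precede iteration $j$, then $z=U_{j-1}(1)$ satisfies

$$\rho^{j-1}\varepsilon^a\le z\le\varepsilon^a, \tag{12}$$

and $\phi^j(1)=a$. Inequality (12) holds for $j=1$. Suppose that it holds for $j$. Then $\beta z/(2d)>z_a$, and in particular $z>z_a$. The value of action $b$ is

$$Q_b=(1-\beta p_b)z_b+\beta p_bz.$$

For $b<a$ we have $z_b\ge z>z_a$, so $Q_b\ge z>Q_a$. For $b>a$,

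$$Q_b\ge\beta p_az+\frac{\beta z}{2d}>\beta p_az+z_a\ge Q_a.$$

Hence $\phi^j(1)=a$, and

$$U_j(1)=z_a+E\big[(\beta p_a)^{N_j}\big](z-z_a).$$

This number lies in $[\rho z,z]$ if iteration $j$ is inexact, and equals $\varepsilon^{a+1}$ if it is exact. In both cases (12) holds for $j+1$, with $a$ increased by one in the second case. The claim follows, and (4) with $u=U_0$ completes the proof. □

**Proof of Corollary 3.** Since $\ell$ depends only on $\beta$, sufficiency follows in both cases from Theorem 2(a), whose proof also covers $n=1$. If $m=n$, there is only one policy, and one exact iteration suffices.

Conversely, suppose that the algorithm always stops within $f(m)$ iterations, where $f$ is a polynomial with nonnegative integer coefficients. The returned policy is optimal. Theorem 2(b), with $n=2$, $m=k+2$, and $J=f(k+2)$, therefore gives $t_k<f(k+2)$.

Under the additional hypothesis of the second statement, suppose only that the bound $f(m)$ holds on deterministic MDPs. Theorem 1, with $J=f((Lk+1)^2)$, then gives $t_k<f((Lk+1)^2)$. □

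**Proof of Proposition 4.** We have $U_{s-1}=S^{n^2-1}U$, where $U=U_{s-n^2}$. Hence $\phi^s(x)$ is the first arc of a walk of length $n^2$ from $x$ that minimizes the discounted cost with terminal function $U$.

Suppose that $x$ lies on a cycle of cost zero and length $h\le n$. Among the states visited by the walk at times $0,h,\dots,nh$, two coincide, say those at times $t<t'$. Delete the part of the walk between these times, and insert $(t'-t)/h$ turns of the cycle at the beginning. The length and the last state are unchanged. Arcs used from time $t'$ onward keep their times, while earlier arcs are deleted or postponed. If the first arc had positive cost, the new walk would be strictly cheaper. Thus $c(x,\phi^s(x))=0$.

Let $Z$ be the union of the closed strongly connected components of the graph of zero-cost arcs. Every state has an outgoing arc in this graph, so every state of $Z$ lies on a cycle of cost zero. No zero-cost arc leaves $Z$, and therefore $U_s=u^{\phi^s}=0$ on $Z$. From every state there is a zero-cost walk of length $n-1$ that ends in $Z$. By Lemma 5, $0\le U_{s+n-1}\le S^{n-1}U_s=0$. □

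## References

[1] A. Asadi, K. Chatterjee, J. de Raaij, Lower bound on Howard policy iteration for deterministic Markov decision processes, 2025. arXiv:2506.12254.

[2] D.P. Bertsekas, J.N. Tsitsiklis, Neuro-Dynamic Programming, Athena Scientific, Belmont, MA, 1996.

[3] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor, Beyond the one-step greedy approach in reinforcement learning, in: Proceedings of the 35th International Conference on Machine Learning, 2018.

[4] J. Fearnley, Exponential lower bounds for policy iteration, in: Proceedings of ICALP, 2010. arXiv:1003.3418.

[5] E.A. Feinberg, J. Huang, The value iteration algorithm is not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014) 130–131.

[6] E.A. Feinberg, J. Huang, B. Scherrer, Modified policy iteration algorithms are not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014) 429–431.

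[7] O. Friedmann, An exponential lower bound for the parity game strategy improvement algorithm as we know it, in: Proceedings of LICS, 2009, pp. 145–156.

[8] A. Graur, A. Sidford, T.-W. Tu, Randomization for faster exact optimization of discounted Markov decision processes, 2026. arXiv:2606.05110.

[9] T.D. Hansen, P.B. Miltersen, U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM 60 (1) (2013) Article 1.

[10] R.A. Howard, Dynamic Programming and Markov Processes, MIT Press, Cambridge, MA, 1960.

[11] O. Madani, Polynomial value iteration algorithms for deterministic MDPs, in: Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence, 2002. arXiv:1301.0583.

[12] I. Post, Y. Ye, The simplex method is strongly polynomial for deterministic Markov decision processes, Math. Oper. Res. 40 (2015) 859–868.

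[13] M.L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming, Wiley, New York, 1994.

[14] M.L. Puterman, M.C. Shin, Modified policy iteration algorithms for discounted Markov decision problems, Manag. Sci. 24 (1978) 1127–1137.

[15] B. Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, Math. Oper. Res. 41 (2016) 758–774.

[16] C. Thiéry, B. Scherrer, Least-squares λ policy iteration: bias–variance trade-off in control problems, in: Proceedings of the 27th International Conference on Machine Learning, 2010, pp. 1071–1078.

[17] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011) 593–603.

[18] H. Zhong, Y. Ye, Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, 2026. arXiv:2609.40147.
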